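# Why Twice? One Reduction for Signature-Restricted ABox Abduction in $\mathcal{EL}_\bot$ under Brave and AR Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signature-restricted ABox abduction asks whether facts over a given vocabulary can be added to a knowledge base so that an observation follows. For inconsistent $\mathcal{EL}_\bot$ knowledge bases, flat hypotheses and atomic observations, Haak, Koopmann, Mahmood and Turhan proved that this problem is NP-complete under brave semantics and $\Sigma_2^P$-complete under AR semantics. The proofs known to us treat the two lower bounds separately. We obtain both from one reduction with two axiom schemas. Its correctness is a chain of four equivalences in which the semantics appears only as a quantifier symbol. The same chain gives both lower bounds for a fixed TBox of four axioms, provided that the individual names in the signature are part of the input.

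## 1 Introduction

When a description logic knowledge base (KB) fails to entail an expected fact, ABox abduction explains the failure by a *hypothesis*, a set of assertions that would make the fact follow. To exclude uninformative answers such as the fact itself, one often prescribes the signature from which the hypothesis is built [5, 11].

If the KB is inconsistent, classical entailment is commonly replaced by entailment from its *repairs*, the maximal consistent subsets of the data. Brave semantics [4] asks for entailment from some repair, and AR semantics [12] from all of them. Abduction over inconsistent KBs was studied by Du, Wang and Shen [7] for the intersection of the repairs. Haak, Koopmann, Mahmood and Turhan [8] analysed it under brave and AR semantics. Their central result for $\mathcal{EL}_\bot$ [8, Theorem 11] states that the existence of a flat hypothesis over a given signature, for an atomic observation, is (1) NP-complete under brave semantics and (2) $\Sigma_2^P$-complete under AR semantics. It reappears as Theorem 23 of their later study [9].

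In [8], part (1) is derived from a reduction from CNF satisfiability to classical abduction, with three axiom schemas, to which an artificial inconsistency is added. Part (2) has its own reduction with six schemas. There a satisfied CNF triggers a further conflict, and auxiliary concepts force the hypothesis to assign every existential variable.

The closest work to ours is a much shorter reduction for part (2) by the same authors. It is presented in [10, proof of Theorem 10] and goes back to their treatment of non-trivial hypotheses in [9]. It starts from a DNF and needs only two schemas. It cannot give part (1), because under brave semantics its instances only ask whether some term of the DNF is satisfiable. Part (1) therefore still needs a second reduction and a second correctness proof, either directly or through the known hardness of brave entailment.

In this paper we remove the second reduction and the second correctness proof. Two observations suffice.

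- Copies of the DNF axioms, placed in series, evaluate a *conjunction of DNFs*. This class contains all CNFs and all DNFs, so the two schemas already serve for both lower bounds.
- The repairs of the extended ABox form a product: a repair of the hypothesis together with an assignment to the remaining variables. The definition of a hypothesis then unfolds into the quantified formula, whichever quantifier ranges over the repairs. Partial and contradictory hypotheses cost one line each.

The encoding of literals and terms is taken from [8, 10]. For a single DNF our TBox is essentially that of [10], so we claim no simpler construction for part (2) on its own. The gain is that one short argument proves the whole theorem (Section 4.1), and NP-completeness of classical abduction becomes a corollary. The argument also carries over to a fixed TBox, as long as the individuals in the signature belong to the input (Section 4.2). Data complexity was named as future work in [8].

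## 2 Preliminaries

We use the standard semantics of description logics [2]. Hardness refers to polynomial-time many-one reductions.

### 2.1 The Description Logic $\mathcal{EL}_\bot$

Concepts of $\mathcal{EL}_\bot$ are built from concept names, $\top$ and $\bot$ by conjunction $C\sqcap D$ and existential restriction $\exists r.C$. A KB $\mathcal K=\langle\mathcal T,\mathcal A\rangle$ consists of a finite TBox $\mathcal T$ of inclusions $C\sqsubseteq D$ and a finite ABox $\mathcal A$ of assertions. An ABox is *flat* if all its assertions have the form $A(a)$ or $r(a,b)$, with $A$ a concept name and $r$ a role name. We need one result about this logic.

**(F1)** Consistency of an $\mathcal{EL}_\bot$ KB, and entailment of an assertion $A(a)$ from it, are decidable in polynomial time [1].

### 2.2 Repair Semantics

Given a TBox $\mathcal T$, let $\mathrm{Rep}(\mathcal A)$ be the set of *repairs* of $\mathcal A$, that is, of its inclusion-maximal subsets that are consistent with $\mathcal T$. To each semantics $\mathcal S\in\{\text{brave},\text{AR}\}$ we attach a quantifier $\mathsf Q$, namely $\exists$ for brave and $\forall$ for AR. Both semantics are then defined by

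$$\langle\mathcal T,\mathcal A\rangle\models_{\mathcal S}\alpha \quad\iff\quad \mathsf Q\,\mathcal R\in\mathrm{Rep}(\mathcal A):\ \langle\mathcal T,\mathcal R\rangle\models\alpha .$$

### 2.3 Propositional Formulas

For a set $V$ of variables, $\mathrm{Lit}(V)$ is the set of literals over $V$. A set of literals is *clash-free* if it contains no pair $x,\neg x$. The maximal clash-free subsets of $\mathrm{Lit}(V)$ are the *assignments* to $V$, and they form the set $\mathrm{Asg}(V)$. We view a term as a set of literals and a DNF as a set of terms. Our source of hardness is the following.

**(F2)** Satisfiability of CNF formulas is NP-complete [6]. Truth of formulas $\exists Y\,\forall Z\,\psi$ with $\psi$ in DNF is $\Sigma_2^P$-complete [14, 15].

## 3 ABox Abduction for Inconsistent KBs

We work in the setting of [8], where hypotheses are flat and observations are atomic.

**Definition 1.** An *$\mathcal S$-abduction problem* is a pair $\langle\mathcal K,\alpha\rangle$, where $\mathcal K=\langle\mathcal T,\mathcal A\rangle$ is an inconsistent KB and $\alpha=A(a)$, with $A$ a concept name, satisfies $\mathcal K\not\models_{\mathcal S}\alpha$. Let $\Sigma$ be a finite set of concept, role and individual names. An *$\mathcal S$-hypothesis over $\Sigma$* is a flat ABox $\mathcal H$ that uses only names from $\Sigma$ and satisfies $\langle\mathcal T,\mathcal A\cup\mathcal H\rangle\models_{\mathcal S}\alpha$.

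**Definition 2.** The *existence problem* takes an $\mathcal S$-abduction problem and a signature $\Sigma$, and asks whether there is an $\mathcal S$-hypothesis over $\Sigma$.

The two conditions on $\mathcal K$ are a promise, which a reduction has to respect. A hypothesis is allowed to be inconsistent. In the *classical* variant, $\mathcal K$ is consistent and does not entail $\alpha$, and $\langle\mathcal T,\mathcal A\cup\mathcal H\rangle$ must be consistent and entail $\alpha$.

## 4 Existence Problem

We first prove the theorem of Haak et al. for both semantics at once. We then reuse the proof with a fixed TBox.

### 4.1 One Reduction for Both Semantics

**Theorem 3** ([8, Theorem 11]). *For $\mathcal{EL}_\bot$, deciding whether an $\mathcal S$-abduction problem has an $\mathcal S$-hypothesis over a given signature is (1) NP-complete if $\mathcal S=\text{brave}$, and (2) $\Sigma_2^P$-complete if $\mathcal S=\text{AR}$.*

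**Proof.** *Membership:* A hypothesis exists if and only if

$$\exists\,\mathcal H\ \ \mathsf Q\,\mathcal R\in\mathrm{Rep}(\mathcal A\cup\mathcal H):\ \langle\mathcal T,\mathcal R\rangle\models\alpha ,$$

where $\mathcal H$ ranges over sets of flat assertions over $\Sigma$. There are polynomially many such assertions. A subset of $\mathcal A\cup\mathcal H$ is a repair if and only if it is consistent and adding any one of the remaining assertions destroys consistency. By (F1), this and the entailment can be tested in polynomial time. So the condition is in NP for $\mathsf Q=\exists$ and in $\Sigma_2^P$ for $\mathsf Q=\forall$.

*Hardness:* Consider formulas $\exists Y\,\mathsf QZ\,(\psi_1\wedge\dots\wedge\psi_n)$, where $Y\cap Z=\emptyset$ and each $\psi_i$ is a DNF. Every CNF and every DNF is such a conjunction. By (F2), deciding truth is therefore NP-hard for $\mathsf Q=\exists$ and $\Sigma_2^P$-hard for $\mathsf Q=\forall$. Add a fresh variable $y_0$ to $Y$ and an unused variable to $Z$, and put

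$$X:=Y\cup Z,\qquad \varphi:=y_0\wedge\psi_1\wedge\dots\wedge\psi_n .$$

Then $\exists Y\,\mathsf QZ\,\varphi$ has the same truth value as the given formula.

Take an individual $a$ and concept names $A_\ell$ for $\ell\in\mathrm{Lit}(X)$ and $B_1,\dots,B_n$. Write $B_0$ for $A_{y_0}$. The TBox $\mathcal T$ consists of

$$\begin{aligned}
A_x\sqcap A_{\neg x}&\sqsubseteq\bot &&\text{for } x\in X,\\
B_{i-1}\sqcap A_{\ell_1}\sqcap\dots\sqcap A_{\ell_k}&\sqsubseteq B_i &&\text{for } 1\le i\le n \text{ and } \{\ell_1,\dots,\ell_k\}\in\psi_i .
\end{aligned}$$

We identify each literal $\ell$ with the assertion $A_\ell(a)$ and set

$$\mathcal A:=\mathrm{Lit}(Z),\qquad \alpha:=B_n(a),\qquad \Sigma:=\{a\}\cup\{A_\ell\mid \ell\in\mathrm{Lit}(Y)\}.$$

This takes polynomial time. The flat ABoxes over $\Sigma$ are exactly the subsets of $\mathrm{Lit}(Y)$.

**Claim 4.** *For every $v\in\mathrm{Asg}(X)$, the KB $\langle\mathcal T,v\rangle$ is consistent, and it entails $\alpha$ if and only if $v$ satisfies $\varphi$.*

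*Proof of the claim.* On the domain $\{a\}$, let $A_\ell$ hold when $\ell\in v$, and let $B_i$ hold when $v$ satisfies $y_0\wedge\psi_1\wedge\dots\wedge\psi_i$. This is a model of $\langle\mathcal T,v\rangle$, and it refutes $\alpha$ if $v$ falsifies $\varphi$. If $v$ satisfies $\varphi$, then it contains $y_0$ and a term of each $\psi_i$, so the axioms yield $B_1(a),\dots,B_n(a)$ in turn. ◁

A set of literals with a clash is inconsistent with $\mathcal T$. A clash-free set extends to an assignment and is consistent by Claim 4. Repairs are thus maximal clash-free subsets. As $Y$ and $Z$ are disjoint, every $\mathcal H\subseteq\mathrm{Lit}(Y)$ satisfies

$$\mathrm{Rep}(\mathcal A\cup\mathcal H)=\{\,s\cup t\mid s\in\mathrm{Rep}(\mathcal H),\ t\in\mathrm{Asg}(Z)\,\}.\tag{$*$}$$

The promise holds. The ABox $\mathcal A$ has a clash because $Z\neq\emptyset$. Each of its repairs extends to an assignment containing $\neg y_0$, so by Claim 4 none of them entails $\alpha$.

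Correctness is the following chain, in which $t$ ranges over $\mathrm{Asg}(Z)$:

$$\begin{aligned}
&\text{there is an $\mathcal S$-hypothesis over }\Sigma\\
\overset{\text{(a)}}{\iff}\ &\exists\,\mathcal H\subseteq\mathrm{Lit}(Y)\ \ \mathsf Q\,s\in\mathrm{Rep}(\mathcal H)\ \ \mathsf Q\,t:\ \langle\mathcal T,s\cup t\rangle\models\alpha\\
\overset{\text{(b)}}{\iff}\ &\exists\text{ clash-free }s\subseteq\mathrm{Lit}(Y)\ \ \mathsf Q\,t:\ \langle\mathcal T,s\cup t\rangle\models\alpha\\
\overset{\text{(c)}}{\iff}\ &\exists\,s\in\mathrm{Asg}(Y)\ \ \mathsf Q\,t:\ \langle\mathcal T,s\cup t\rangle\models\alpha\\
\overset{\text{(d)}}{\iff}\ &\exists Y\,\mathsf QZ\,\varphi\text{ is true.}
\end{aligned}$$

Step (a) is $(*)$. Step (b) holds because every $\mathcal H$ has at least one repair, and a clash-free $s$ is its own only repair. Step (c) holds because a clash-free $s$ extends to an assignment, and classical entailment is monotone. Step (d) is Claim 4. ∎

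The classical case, which [8] establishes first and then adapts, is contained in this proof.

**Corollary 5** ([8, Theorem 9]). *For $\mathcal{EL}_\bot$ and atomic observations, deciding whether a classical flat hypothesis over a given signature exists is NP-complete.*

**Proof.** For membership, guess $\mathcal H$ and apply (F1). For hardness, apply the construction to a CNF over $Y$, keeping $Z=\emptyset$. By Claim 4, the KB $\langle\mathcal T,\emptyset\rangle$ is consistent and does not entail $\alpha$. Its classical hypotheses over $\Sigma$ are the clash-free sets $s\subseteq\mathrm{Lit}(Y)$ that entail $\alpha$. By steps (c) and (d), there is one if and only if the CNF is satisfiable. ∎

### 4.2 A Fixed TBox

This subsection is not needed for Theorem 3. The argument above uses the second axiom schema only through Claim 4, so we may evaluate $\varphi$ in another way. Storing a formula in the ABox and evaluating it with a fixed TBox is a known device in lower bounds for entailment under repair semantics; see [3, 13]. We use it with the TBox $\mathcal T^*$ consisting of

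$$\mathsf{True}\sqcap\mathsf{False}\sqsubseteq\bot,\qquad
\exists l.\mathsf{True}\sqcap\exists r.\mathsf{True}\sqsubseteq\mathsf{False},\qquad
\exists l.\mathsf{False}\sqsubseteq\mathsf{True},\qquad
\exists r.\mathsf{False}\sqsubseteq\mathsf{True}.$$

**Theorem 6.** *Both lower bounds of Theorem 3 hold for the fixed TBox $\mathcal T^*$, with signatures that consist of $\mathsf{True}$, $\mathsf{False}$ and a set of individual names given in the input.*

**Proof.** Take $\varphi$, $X$, $Y$ and $Z$ as in the proof of Theorem 3. Write $\varphi$ as a polynomial-size circuit of binary NAND gates, with input nodes $X$ and output gate $o$. The nodes serve as individuals. Let $\mathcal G$ contain $l(g,g_1)$ and $r(g,g_2)$ for each gate $g=\mathrm{NAND}(g_1,g_2)$. Now identify the literal $x$ with $\mathsf{True}(x)$ and the literal $\neg x$ with $\mathsf{False}(x)$, and set

$$\mathcal A:=\mathcal G\cup\mathrm{Lit}(Z),\qquad \alpha:=\mathsf{True}(o),\qquad \Sigma:=\{\mathsf{True},\mathsf{False}\}\cup Y .$$

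The flat ABoxes over $\Sigma$ are again the subsets of $\mathrm{Lit}(Y)$.

Let $v\in\mathrm{Asg}(X)$. Labelling every node with its value under $v$ gives a model of $\langle\mathcal T^*,\mathcal G\cup v\rangle$. By induction along the circuit, the last three axioms derive the label of every gate. Hence this KB is consistent, and it entails $\alpha$ if and only if $v$ satisfies $\varphi$. This replaces Claim 4.

It follows that a subset of $\mathcal G\cup\mathrm{Lit}(X)$ is consistent if and only if it has no clash. The repairs of $\mathcal A\cup\mathcal H$ are therefore the sets $\mathcal G\cup s\cup t$ with $s\in\mathrm{Rep}(\mathcal H)$ and $t\in\mathrm{Asg}(Z)$. The check of the promise and steps (a)–(d) now apply word for word, with $\mathcal T^*$ in place of $\mathcal T$ and with $\mathcal G$ added to every ABox whose entailments are considered. ∎

## 5 Conclusion and Future Work

**Summary.** For flat hypotheses over a given signature and atomic observations in $\mathcal{EL}_\bot$, the brave and the AR lower bound have a common proof. The hypothesis chooses values for $Y$, a repair chooses values for $Z$, and the semantics supplies the quantifier on $Z$. The proof uses only the completeness of the two standard propositional problems and the tractability of classical reasoning in $\mathcal{EL}_\bot$.

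**Future Work.** Theorem 6 relies on the signature to keep hypotheses away from the gates and from $Z$. We have not treated the fixed-TBox problem in which hypotheses may mention every individual of the ABox. It would also be useful to see how many of the lower bounds for minimal and conflict-confining hypotheses in [9, 10] can be read off from $(*)$.
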